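\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\title{\textbf{On the cost of topological mismatch in flows}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Continuous flows generate data by moving a Gaussian prior along a velocity field. Sha asserted that a bimodal Gaussian target makes the optimal flow matching field discontinuous. That field is in fact analytic, and we replace the assertion by a sharp quantitative law. Consider a compactly supported distribution blurred by Gaussian noise of variance $\sigma^2$, and suppose that the neighborhoods of its support have a $k$-dimensional homology class persisting from radius $r$ to radius $r'$. We prove that every velocity field generating this target satisfies
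\[
\int_0^1\Lip(v_t)\,\dd t\ \ge\ \frac{r'^2-r^2-o(1)}{2(2k+1)\sigma^2}\qquad(\sigma\to0).
\]
The constant is optimal for every $k$. For every finite Gaussian mixture with coplanar means, we construct fields attaining the largest of these bounds. The least possible cost is then an explicit function of the persistent homology of the means. We determine it for exact generation and for every exponential level of accuracy in total variation. Standard flow matching is asymptotically optimal for two modes, but with more modes it can exceed the optimum by an arbitrarily large factor.
\end{abstract}

\section{Introduction}

Flow matching \cite{lipman} trains an ordinary differential equation $\dot x=v_t(x)$ to carry a prior $p_0$ to a target $p_1$. In the standard version one draws $X_0\sim p_0$ and $X_1\sim p_1$ independently, sets $X_t=(1-t)X_0+tX_1$, and minimizes
\begin{equation}\label{eq:fm}
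\int_0^1\E\,|v_t(X_t)-(X_1-X_0)|^2\,\dd t .
\end{equation}

Sha \cite{sha} proposed that a mismatch between the topologies of $p_0$ and $p_1$ forces spatial irregularity of the velocity, whatever the loss. Theorem~1 of \cite{sha} states that the minimizer of \eqref{eq:fm} jumps across a hyperplane when $p_1$ is a mixture of two separated Gaussians. This statement is false (Section~\ref{sec:cfm}), but the proposal behind it has a precise form: \textbf{every persistent hole in the target, of any dimension, forces an explicit amount of steepness on every velocity field, and for planar Gaussian mixtures nothing else does, to leading order.}

\subsection{The Topological Challenge}

Cornish et al.~\cite{cornish} showed that bi-Lipschitz constants must diverge when the supports of prior and target are not homeomorphic. For gaps between modes, Salmona et al.~\cite{salmona} obtained a rate from Gaussian isoperimetry. In particular, a map sending $\mathcal N(0,I)$ to $\frac12\mathcal N(\mu,\sigma^2I)+\frac12\mathcal N(-\mu,\sigma^2I)$ has Lipschitz constant at least $\sigma e^{|\mu|^2/2\sigma^2}$.

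Now place many equally weighted modes evenly around the unit circle. The gaps are tiny, so the isoperimetric exponent is close to zero. The ring also encloses a hole, which isoperimetry does not see. We show that opening it costs asymptotically one third as much as separating two modes at $\pm\mu$ with $|\mu|=1$. The factor $3$ is the case $k=1$ of a factor $2k+1$ attached to $k$-dimensional homology.

\subsection{Continuity vs.\ Lipschitz Cost}

Continuity alone does not distinguish these targets, since each is generated by an analytic field. We therefore measure spatial regularity by the \emph{cost}
\[
\cL(v)=\int_0^1\Lip(v_t)\,\dd t ,
\]
where $\Lip$ is the Euclidean Lipschitz constant in $x$. The factor $e^{\cL(v)}$ multiplies the training error in the standard error bound for flow matching \cite{benton}, and no change of time schedule alters it. We minimize $\cL$ over all fields. Our lower bounds thus hold for every loss, coupling and architecture.

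\section{Theoretical Analysis}

\subsection{Problem Setup}

Throughout, $d\ge2$ and $p_0=\mathcal N(0,I_d)$; other isotropic priors reduce to this one by scaling. A \emph{field} is a Borel map $v:[0,1]\times\R^d\to\R^d$ with $\int_0^1|v_t(0)|\,\dd t+\cL(v)<\infty$. Its flow transports the probability solutions of $\partial_t\rho_t+\dv(\rho_tv_t)=0$. By Gr\"onwall's inequality, the time-one map $T^v$ and its inverse are $e^{\cL(v)}$-Lipschitz. Cost is invariant under reversal and reparametrization of time, and adds under concatenation.

Let $\nu$ be a probability measure with compact support $K$. The target is $p^\sigma=\nu*\mathcal N(0,\sigma^2I)$. For $\alpha\in(0,\infty]$ put
\[
\cL_\sigma(\alpha)=\inf\bigl\{\cL(v):\ \TV(T^v_\#p_0,\,p^\sigma)\le e^{-\alpha^2/2\sigma^2}\bigr\}.
\]
The value $\alpha=\infty$ means exact generation.

Let $K_r=\{x:\dist(x,K)<r\}$, and let $\tilde H_k$ denote reduced homology with real coefficients. Define
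\begin{gather*}
\Pi_k(\alpha)=\sup\bigl\{r'^2-r^2:\ 0<r\le r'\le\alpha,\ \ \tilde H_k(K_r)\to\tilde H_k(K_{r'})\text{ is nonzero}\bigr\},\\
\Theta(\alpha)=\max_{0\le k<d}\frac{\Pi_k(\alpha)}{2k+1}.
\end{gather*}
Homology maps are induced by inclusion, and empty suprema are zero. In the language of persistent homology \cite{elz}, $\Pi_k(\alpha)$ is the length of the longest bar of degree $k$, cut off at radius $\alpha$ and measured in squared radius.

\subsection{Conditional Flow Matching}\label{sec:cfm}

We first settle the bimodal case. Formula \eqref{eq:vstar} below is well known; see for example \cite{cvx}. Write $X_1=Y+\sigma Z$ with $Y\sim\nu$ and $Z$ an independent standard Gaussian, and put $s_t^2=(1-t)^2+t^2\sigma^2$.

\begin{proposition}[The Flow Matching Field]\label{prop:fm}
The minimizer of \eqref{eq:fm} for the target $p^\sigma$ is the real analytic field
\begin{equation}\label{eq:vstar}
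v_t^*(x)=\frac{\dot s_t}{s_t}\,x+\frac{1-t}{s_t^2}\,\E[Y\mid X_t=x].
\end{equation}
If $\nu=\frac12(\delta_\mu+\delta_{-\mu})$, then $2\sigma^2\cL(v^*)\to|\mu|^2$ as $\sigma\to0$. If $K$ is finite and $K'\subset K$ is the set of points nearest to some $x_0\in\R^d$, then
\begin{equation}\label{eq:fmlower}
\liminf_{\sigma\to0}2\sigma^2\cL(v^*)\ge\|\Cov(Y\mid Y\in K')\|_{\mathrm{op}} .
\end{equation}
\end{proposition}

\begin{proof}
Given $Y$, the variable $X_t$ has law $\mathcal N(tY,s_t^2I)$, and Gaussian regression gives $\E[X_1-X_0\mid X_t,Y]=Y+(\dot s_t/s_t)(X_t-tY)$. Since $1-t\dot s_t/s_t=(1-t)/s_t^2$, this proves \eqref{eq:vstar}. The posterior of $Y$ is proportional to $e^{-|x-ty|^2/2s_t^2}\nu(\dd y)$, so its mean is analytic. Differentiating,
\[
\nabla v_t^*(x)=\frac{\dot s_t}{s_t}I+\dot b_t\Cov(Y\mid X_t=x),\qquad b_t=\frac{t^2}{2s_t^2}.
\]
Here $b_t$ increases from $0$ to $1/2\sigma^2$, and $\int_0^1|\dot s_t/s_t|\,\dd t=O(\log(1/\sigma))$. For two symmetric modes the covariance has norm at most $|\mu|^2$, with equality at $x=0$. For \eqref{eq:fmlower}, evaluate at $x=tx_0$. The posterior there is proportional to $e^{-b_t|x_0-y|^2}\nu(\dd y)$, which tends to $\nu(\,\cdot\mid K')$ as $b_t\to\infty$.
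\end{proof}

\textbf{Remark (No Jump at the Decision Boundary).} For two symmetric modes, $\E[Y\mid X_t=x]=\mu\tanh(t\,\mu\cdot x/s_t^2)$. With the parameters of the experiment in \cite{sha}, the first component of $v^*_{1/2}$ is $-1.2x_1+4.8\tanh(4.8x_1)$. The proof in \cite{sha} takes the one-sided limits of the posterior weight at the hyperplane to be $0$ and $1$, whereas both are $\frac12$. Corollary~1 of \cite{sha}, a positive lower bound on the error of every continuous approximation to $v_t^*$, fails for the same reason.

\subsection{The General Case}

\begin{theorem}[The Cost of Topological Mismatch]\label{thm:main}
Let $\alpha\in(0,\infty]$.
\begin{enumerate}
\item[(i)] For every compactly supported $\nu$ on $\R^d$,
\[
\liminf_{\sigma\to0}2\sigma^2\cL_\sigma(\alpha)\ge\Theta(\alpha).
\]
\item[(ii)] If $K$ is finite and lies in a two-dimensional plane of $\R^d$, then, whatever the weights,
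\[
\lim_{\sigma\to0}2\sigma^2\cL_\sigma(\alpha)=\Theta(\alpha)=\max\Bigl\{\Pi_0(\alpha),\ \frac{\Pi_1(\alpha)}3\Bigr\}.
\]
\item[(iii)] Let $1\le k<d$ and $0<\delta\le(2k+2)^{-1/2}$. Suppose that $K$ is a finite subset of a round unit $k$-sphere, and that every point of the sphere is within distance $\delta$ of $K$. Then
\[
\lim_{\sigma\to0}2\sigma^2\cL_\sigma(\infty)=\frac{\Pi_k(\infty)}{2k+1}>0 .
\]
\end{enumerate}
\end{theorem}

By (ii) and (iii), none of the denominators $2k+1$ in (i) can be decreased.

The two halves of the proof produce this number in different ways. In the lower bound, a $k$-cycle is pulled back to the prior and a $(k+1)$-dimensional filling is pushed forward. In the upper bound, we deform a density $e^{-f/\sigma^2}$. A field with Lipschitz constant $1/\sigma^2$ can move a critical value of $f$ of index $j$ at speed $j$. Two critical points of indices $k$ and $k+1$ therefore approach each other in value at speed $2k+1$, until they cancel.

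\subsection{The Lower Bound}

Part (i) follows from an inequality that involves no limit.

\begin{theorem}[Holes Force Distortion]\label{thm:lower}
Let $O_1\subset B\subset O_2\subset\R^d$, with $O_1,O_2$ open and $B$ compact, and suppose that $\tilde H_k(O_1)\to\tilde H_k(O_2)$ is nonzero. There is a constant $C$, depending only on these sets and $k$, with the following property. Let $p$ be a probability density with $p\ge\underline p>0$ on $O_1$. Let $T$ be a bijection of $\R^d$ such that $T$ and $T^{-1}$ are $L$-Lipschitz. If $0<\vartheta\le\frac12$ and $p(\R^d\setminus B)+\TV(T_\#p_0,p)\le\vartheta$, then
\[
\underline p\le C\,L^{2k+1}\,\vartheta\sqrt{\log(1/\vartheta)} .
\]
\end{theorem}

\begin{proof}
By de Rham's theorem there are a smooth $k$-cycle in $O_1$ and a closed $k$-form on $O_2$ whose pairing is $1$. For $k=0$, the coefficients of the cycle sum to zero. Multiply the form by a cutoff equal to $1$ near $B$. This gives a compactly supported smooth form $\omega$ on $\R^d$ with $\dd\omega=0$ on $B$. Averaging the cycle over small translations gives a smooth $k$-vector field $\xi$, compactly supported in $O_1$, with $\int\langle\xi,\omega\rangle\,\dd x=1$. It annihilates exact forms, and constants when $k=0$. Note that $|\xi|\le Cp/\underline p$ and $L\ge1$.

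Choose $M=C_d\sqrt{\log(1/\vartheta)}\ge1$ with $p_0(|z|\ge M)\le\vartheta$. Let $S$ be $T^{-1}$ followed by the nearest-point projection onto the ball of radius $M$. It is $L$-Lipschitz. For $X\sim p$, we have $\Pr(|T^{-1}X|\ge M)\le2\vartheta$, and the law of $S(X)$ is within $2\vartheta$ of $p_0$ in total variation. For $|y|\le M$ define
\[
H_\theta^y(x)=T\bigl(\cos\theta\,S(x)+\sin\theta\,y\bigr),\qquad0\le\theta\le\pi/2 .
\]
This map is $L^2$-Lipschitz in $x$ and $2ML$-Lipschitz in $\theta$.

The map $H_0=T\circ S$ is the identity on the open set $\{|T^{-1}x|<M\}$, and $|H_0^*\omega|\le CL^{2k}$ almost everywhere. Hence
\begin{equation}\label{eq:low1}
\Bigl|1-\int\langle\xi,H_0^*\omega\rangle\,\dd x\Bigr|\le CL^{2k}\vartheta/\underline p .
\end{equation}
The map $H^y_{\pi/2}$ is constant. By the homotopy formula, $(H^y_{\pi/2})^*\omega-H_0^*\omega$ equals $\int_0^{\pi/2}\iota_{\partial_\theta}(H^y)^*\dd\omega\,\dd\theta$ plus an exact form. Therefore
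\begin{equation}\label{eq:low2}
\Bigl|\int\langle\xi,H_0^*\omega\rangle\,\dd x\Bigr|\le CML^{2k+1}\int_0^{\pi/2}\!\!\int|\xi(x)|\,|\dd\omega|\bigl(H_\theta^y(x)\bigr)\,\dd x\,\dd\theta .
\end{equation}
To justify this for Lipschitz maps, mollify $H^y$ in $x$. Both Lipschitz bounds are preserved, and both sides of \eqref{eq:low2} converge by dominated convergence.

Now take $y=S(X')$, where $X'$ is an independent copy of $X$. By rotation invariance of $p_0\otimes p_0$, the law of $\cos\theta\,S(X)+\sin\theta\,S(X')$ is within $4\vartheta$ of $p_0$. Thus $H_\theta^y(X)\notin B$ with probability at most $5\vartheta$. The right side of \eqref{eq:low2} therefore has expectation at most $CML^{2k+1}\vartheta/\underline p$. Adding \eqref{eq:low1} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Suppose that $\tilde H_k(K_r)\to\tilde H_k(K_{r'})$ is nonzero and $r<r''<r'\le\alpha$. Take $O_1=K_r$, $B=\overline{K_{r''}}$ and $O_2=K_{r'}$. By compactness, balls of any fixed radius centered on $K$ have $\nu$-measure bounded below. So we may take $\underline p=e^{-(r^2+o(1))/2\sigma^2}$. Since $p^\sigma(\R^d\setminus B)\le\Pr(\sigma|Z|>r'')$, we may take $\vartheta=e^{-(r''^2-o(1))/2\sigma^2}$. Theorem~\ref{thm:lower} with $L=e^{\cL(v)}$ gives
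\[
(2k+1)\,2\sigma^2\cL_\sigma(\alpha)\ge r''^2-r^2-o(1).
\]
Let $\sigma\to0$, and then $r''\to r'$.
\end{proof}

\subsection{Local Velocity Fields}

For the upper bounds, let $\nu=\sum_iw_i\delta_{\mu_i}$ be finitely supported with all $w_i>0$, and write $\eps=\sigma^2$. Fix smooth cutoffs $0\le\zeta_i\le1$, equal to $1$ near $\mu_i$ and compactly supported in the open Voronoi cell of $\mu_i$. Put
\[
\zeta=\sum_i\zeta_i,\qquad a=\exp\sum_i\zeta_i\log w_i,\qquad \rho[f,\eps]=(2\pi\eps)^{-d/2}\,a\,e^{-f/\eps}.
\]

A \emph{landscape} is a smooth function $f$ on $\R^d$ such that:
\begin{enumerate}
\item[(L1)] $f=\frac12|x-\mu_i|^2$ near each $\mu_i$;
\item[(L2)] $\nabla f-x$ and $\nabla^2f$ are bounded;
\item[(L3)] at every critical point $q\notin K$, the number $\ind(q)$ of strictly negative Hessian eigenvalues is at least $1$.
\end{enumerate}
A landscape tends to infinity and has no local minimum outside $K$, so it is positive off $K$. It is \emph{standard} if it equals $|x|^2/2$ outside a compact set. A \emph{path} is a smooth family $(f_t)_{0\le t\le1}$ of landscapes, with (L1) and (L2) uniform in $t$ and $\nabla\partial_tf_t$ bounded. Its \emph{length} is
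\[
\sup\bigl\{|\partial_tf_t(q)|/\ind(q):\ 0\le t\le1,\ q\notin K\text{ critical for }f_t\bigr\}.
\]

We call a number \emph{negligible} if it is $O(e^{-c/\eps})$ for some $c>0$. We call a function negligible if it is supported in a fixed compact set and its $C^1$ norm is negligible. To move a density $e^{-U/\eps}$ we need solutions $u$ of
\begin{equation}\label{eq:div}
e^{U/\eps}\dv\bigl(e^{-U/\eps}u\bigr)=h/\eps+r,\qquad r\text{ negligible}.
\end{equation}
In the next two lemmas $U$ and $h$ are smooth, $0<\eps\le\eta\le1$, and the constants do not depend on $\eps$ or $\eta$. The parameter $\eta$ allows for the sharp ridges of $-\eps\log p^\sigma$ along the Voronoi walls.

\begin{lemma}[Solution in a Cube]\label{lem:cube}
Let $Q$ be a closed cube and $e$ a unit vector along one of its edges. Let $h$ be supported in the concentric cube $\frac12Q$. Suppose that on $Q$ we have $|\nabla U|,|h|\le A$ and $\|\nabla^2U\|,|\nabla h|\le A/\eta$, and that
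\begin{equation}\label{eq:ridge}
\partial_e^2U\le-\frac1{A\eta}\quad\text{wherever}\quad|\partial_eU|\le\frac1A .
\end{equation}
Then \eqref{eq:div} has a solution supported in $Q$ with $\Lip(u)\le C/\eps$. All constants depend only on $A$ and $Q$. When $\eta=1$, this solution has two further properties.
\begin{enumerate}
\item[(a)] If $|\partial_eU|>1/A$ on $Q$, then $\Lip(u)\le C$.
\item[(b)] If $|\nabla\partial_eU+\gamma e|\le\kappa\gamma$ on $Q$, where $\gamma>0$ and $\kappa\le\frac12$, then
\[
\eps\nabla u(x)=h(x)\bigl(\varsigma(x)\,e\otimes e+O(\kappa)\bigr)+O(\sqrt\eps),\qquad|\varsigma(x)|\le1,
\]
with an absolute constant in $O(\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use coordinates $x=(x_1,x')$ in which $e$ is the first basis vector and $Q=[-l,l]^d$. By \eqref{eq:ridge}, $U(\cdot,x')$ has a unique maximizer $z=z(x')$ on $[-l,l]$. It decreases away from $z$ with slope at least $A^{-1}\min(1,|x_1-z|/\eta)$. The function $z$ is continuous. Where $|z|<l$ it is smooth with $|\nabla z|\le A^2$, by the implicit function theorem. Set
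\[
\varphi(x)=\frac1\eps\int_{z(x')}^{x_1}h(s,x')\,e^{(U(x)-U(s,x'))/\eps}\,\dd s .
\]
Where $|z|>l/2$, the lower limit can locally be replaced by a constant. Thus $\varphi$ is smooth, and at such points we read $\nabla z$ as $0$ below. The field $\varphi e$ solves \eqref{eq:div} on $Q$ with $r=0$.

By reflection it suffices to treat $y=x_1-z\ge0$. For $0\le w\le y$, the slope bound gives
\begin{equation}\label{eq:E}
E(w):=e^{(U(x)-U(x-we))/\eps}\le\exp\Bigl(-\frac{w\min(1,w/\eta)}{2A\eps}\Bigr).
\end{equation}
Differentiating $\eps\varphi=\int_0^yh(x-we)E(w)\,\dd w$ yields
\begin{equation}\label{eq:grad}
\begin{split}
\eps\nabla\varphi={}&h(z,x')E(y)(e-\nabla z)+\int_0^y\nabla h(x-we)E(w)\,\dd w\\
&+\frac1\eps\int_0^yh(x-we)\bigl(\nabla U(x)-\nabla U(x-we)\bigr)E(w)\,\dd w .
\end{split}
\end{equation}
The first term is bounded. The second is bounded because $\int_0^yE\le C\sqrt{\eps\eta}$. The third is at most $C\eps^{-1}\int_0^y\min(1,w/\eta)E(w)\,\dd w\le C$.

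If $|x_1|\ge3l/4$, only values $w\ge l/4$ contribute. Then $\varphi$ and $\nabla\varphi$ are negligible by \eqref{eq:E}. Take $u=\psi(x_1)\varphi e$, where $\psi$ is a cutoff equal to $1$ on $[-3l/4,3l/4]$ and to $0$ near $\pm l$. The remainder $r=\psi'\varphi$ is negligible, which proves the main assertion.

In case (a), $z=\pm l$ and $E(w)\le e^{-w/A\eps}$. So the first term of \eqref{eq:grad} vanishes and the others are $O(\eps)$.

In case (b), the quantities $yE(y)$, $\int_0^yE$ and $\eps^{-1}\int_0^yw^2E$ are $O(\sqrt\eps)$. Up to this error we may drop the second term of \eqref{eq:grad} and replace every value of $h$ by $h(x)$. The hypothesis gives $|\nabla z|\le2\kappa$ and
\[
\nabla U(x)-\nabla U(x-we)=-\gamma w\bigl(e+O(\kappa)\bigr),\qquad E(w)\le e^{-(1-\kappa)\gamma w^2/2\eps}.
\]
Thus $J=\gamma\eps^{-1}\int_0^ywE(w)\,\dd w$ lies in $[0,1+2\kappa]$, and
\[
\eps\nabla\varphi=h(x)\bigl((E(y)-J)e+O(\kappa)\bigr)+O(\sqrt\eps).
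\]
Since $0\le E(y)\le1$, we have $|E(y)-J|\le1+2\kappa$.
\end{proof}

\begin{lemma}[Solution Near Infinity]\label{lem:tail}
Let $R\ge1$. Suppose that $|\nabla U-x|\le R/2$ and $\|\nabla^2U\|\le A/\eta$ for $|x|\ge R$. Let $h$ be supported in $\{|x|\ge3R\}$, with $|h|\le A|x|$ and $|\nabla h|\le A/\eta$. Then \eqref{eq:div} has a solution supported in $\{|x|\ge R\}$ with $\Lip(u)\le C/\eta$.
\end{lemma}

\begin{proof}
For $|x|\ge R$ set
\[
\varphi(x)=-\frac1\eps\int_1^\infty h(sx)\,e^{(U(x)-U(sx))/\eps}s^{d-1}\,\dd s .
\]
For rapidly decaying $F$ we have $\dv\bigl(x\int_1^\infty F(sx)s^{d-1}\dd s\bigr)=-F(x)$. So $\varphi(x)x$ solves \eqref{eq:div} there with $r=0$. The hypotheses give
\[
U(sx)-U(x)\ge\tfrac12(s-1)|x|^2,\qquad|s\nabla U(sx)-\nabla U(x)|\le Cs(s-1)|x|/\eta .
\]
Integrating in $s$, we get $|\varphi|\le C/|x|$ and $|\nabla\varphi|\le C/(\eta|x|^2)$. On $R\le|x|\le2R$ only $s\ge3/2$ contributes, so $\varphi$ and $\nabla\varphi$ are negligible. Cut the field off in this shell.
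\end{proof}

\begin{lemma}[Only Critical Points Cost]\label{lem:sharp}
Let $(f_t)$ be a path. Let $h_t(x)$ be smooth in $(t,x)$, vanish on a fixed neighborhood of $K$, and have bounded spatial gradient. Suppose that
\[
\lambda>\sup\{|h_t(q)|/\ind(q):\ 0\le t\le 1,\ q\notin K\text{ critical for }f_t\}.
\]
Then for small $\eps$, uniformly in $t$, equation \eqref{eq:div} with $U=f_t-\eps\log a$ and $h=h_t$ has a solution that vanishes near $K$ and satisfies $\Lip(u)\le\lambda/\eps$.
\end{lemma}

\begin{proof}
Fix $\lambda'$ strictly between the supremum and $\lambda$, and a small $\kappa>0$. Around each $(t_0,x_0)$ with $x_0\notin K$ we choose a time interval and a cube disjoint from $K$.

If $\nabla f_{t_0}(x_0)\ne0$, choose them so that Lemma~\ref{lem:cube}(a) applies for small $\eps$. If $x_0$ is critical of index $k$, align the cube with an eigenbasis of the Hessian, and let $e_1,\dots,e_k$ be the negative directions. Make the interval and the cube so small that $|h_t|\le k\lambda'$ on them, and that Lemma~\ref{lem:cube}(b) applies to each $e_i$ for small $\eps$.

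Take a finite smooth partition of unity $\psi_j(t,x)$ on the support of $h$, with $\psi_j\ge0$ and $\sum_j\psi_j\le1$. One member is supported in $\{|x|\ge3R\}$, for a large $R$. Each of the others is supported in a chosen interval times the corresponding half cube. The piece at infinity and the noncritical pieces have solutions with Lipschitz constant $O(1)$.

For a critical piece, solve with right side $\psi_jh_t/k$ in each of the directions $e_1,\dots,e_k$, and let $u_j$ be the sum. A matrix $\sum_i\varsigma_i\,e_i\otimes e_i$ with all $|\varsigma_i|\le1$ has operator norm at most $1$. Hence
\[
\eps\|\nabla u_j(x)\|\le(1+C_d\kappa)\lambda'\psi_j(t,x)+O(\sqrt\eps).
\]
Summing over $j$ proves the lemma, provided $(1+C_d\kappa)\lambda'<\lambda$.
\end{proof}

To dispose of remainders, we use the following elementary fact, as in Moser \cite{moser}.
\begin{enumerate}
\item[(D)] Let $O$ be connected and open. A $C^1$ function $F$ with integral zero, supported in a fixed compact subset of $O$, equals $\dv j$ for some $j$ supported in a fixed compact subset of $O$. The field $j$ depends linearly on $F$, and $\|j\|_{C^1}\le C\|F\|_{C^1}$.
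\end{enumerate}
In a cube one integrates one variable at a time. The general case follows from a partition of unity and a chain of cubes.

Let $\chi_i\ge0$ be a smooth bump of integral $1$, supported in the ball of radius $r_0$ about $\mu_i$.

\begin{lemma}[Removing the Remainder]\label{lem:rem}
Let $f_*\ge0$ be continuous, tend to infinity, satisfy (L1), and have no local minimum outside $K$. Fix a compact set $B$ and $c>0$, and let $r_0$ be small. There is a compact set $B'\supset B$ with the following property. Suppose that $f\ge0$ is smooth, with $|f-f_*|\le c/8$ and $|\nabla f|\le A$ on $B'$. Suppose that $r$ is supported in $B$ with $\|r\|_{C^1}\le Ae^{-c/\eps}$. Then $\rho=\rho[f,\eps]$ satisfies
\[
\rho r=\dv j+\sum_ib_i\chi_i,\qquad\|j/\rho\|_{C^1}+\sum_i|b_i|\le Ce^{-c/4\eps},
\]
with $j$ supported in $B'$.
\end{lemma}

\begin{proof}
For $x\in B$, let $O_x$ be the component of $\{f_*<f_*(x)+c/8\}$ containing $x$. It is bounded and contains a local minimum, hence some $\mu_i$. For small $r_0$, independent of $x$, it also contains $\supp\chi_i$. Choose a closed cube $Q_x\subset O_x$ about $x$ on which $f_*>f_*(x)-c/8$. The interiors of finitely many such cubes cover $B$. Let $B'$ contain the corresponding sets $O_x$. For each of them, $\sup_{O_x}f\le\inf_{Q_x}f+c/2$.

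Split $\rho r$ by a partition of unity subordinate to the cubes. From each piece subtract its integral times $\chi_i$, and apply (D) in $O_x$. The integral is $O(\eps^{-d/2}e^{-c/\eps})$. The resulting flux has $C^1$ norm at most $C\eps^{-1}e^{-c/\eps}\sup_{Q_x}\rho$. After division by $\rho$, its $C^1$ norm is at most $C\eps^{-2}e^{-c/2\eps}$.
\end{proof}

\subsection{From Landscapes to Flows}

For a landscape $f$, let $W(f)$ be the supremum of $f(q)/\ind(q)$ over its critical points $q\notin K$. Define $\Omega(f)$ as the infimum of
\[
(\text{sum of the lengths})+W(\bar f)
\]
over all finite chains of paths leading from $f$ to a standard landscape $\bar f$.

We now attach landscapes to the target. Put
\[
g=\tfrac12\dist(\cdot,K)^2,\qquad G^\eta=-\eta\log\sum_iw_ie^{-|x-\mu_i|^2/2\eta},\qquad g^\eta=(1-\zeta)G^\eta+\zeta g .
\]
If $\alpha=\infty$, let $\Phi$ be the identity. Otherwise let $\Phi$ be any increasing diffeomorphism of $[0,\infty)$ that is the identity near infinity and on $[0,u_0]$, for some $u_0>\alpha^2/2$. Set $f^\eta=\Phi\circ g^\eta$.

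\begin{proposition}[Realizing a Deformation]\label{prop:real}
For small $\eta$ the function $f^\eta$ is a landscape, and $f^\eta\to\Phi\circ g$ uniformly as $\eta\to0$. Moreover,
\[
\limsup_{\sigma\to0}\sigma^2\cL_\sigma(\alpha)\le\liminf_{\eta\to0}\Omega(f^\eta).
\]
\end{proposition}

\begin{proof}
\emph{Estimates on $f^\eta$.} Let $\theta_i(x)\propto w_ie^{-|x-\mu_i|^2/2\eta}$ be probability weights on $K$, and write $\E_\theta$, $\Cov_\theta$ for the moments of a point $\mu$ drawn from them. Then
\begin{equation}\label{eq:G}
\nabla G^\eta=x-\E_\theta\mu,\qquad\nabla^2G^\eta=I-\frac{\Cov_\theta\mu}\eta,\qquad\partial_\eta G^\eta=\sum_i\theta_i\log\frac{\theta_i}{w_i}.
\end{equation}
Also $|\nabla\theta_i|\le C\theta_i/\eta$ and $0\le G^\eta-g\le C\eta$. On compact subsets of the $i$th open Voronoi cell,
\begin{equation}\label{eq:cell}
G^\eta=g-\eta\log w_i+O(e^{-c/\eta})\quad\text{in }C^2 .
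\end{equation}
Hence $f^\eta\to\Phi\circ g$ uniformly, and
\[
|\nabla f^\eta-x|+|\partial_\eta f^\eta|\le C,\qquad\|\nabla^2f^\eta\|+|\nabla\partial_\eta f^\eta|\le C/\eta .
\]
On a fixed neighborhood of $K$ we have $f^\eta=g$.

We claim that each $x_0\notin K$ is the center of a cube on which $U=f^\eta-\eps\log a$ satisfies \eqref{eq:ridge}, with one constant $A$ for all small $\eta$ and all $0\le\eps\le\eta$. If $x_0\in\supp\zeta_i$, take $e$ parallel to $x_0-\mu_i$. By \eqref{eq:cell}, $|\partial_eU|$ is bounded below near $x_0$. Otherwise, choose $e$ and a cube disjoint from $\supp\zeta$ on which $|e\cdot(x-\mu_i)|\ge2c>0$ for all $i$. On this cube,
\[
(\partial_eG^\eta)^2+\Var_\theta(e\cdot\mu)=\E_\theta\bigl(e\cdot(x-\mu)\bigr)^2\ge4c^2 .
\]
So $|\partial_eG^\eta|\le c$ implies $\partial_e^2G^\eta\le1-3c^2/\eta$. There $\partial_eU=\Phi'\partial_eG^\eta$ and $\partial_e^2U=\Phi'\partial_e^2G^\eta+O(1)$, and $\Phi'$ lies between positive constants. This proves the claim. Taking $\eps=0$ and using compactness, we obtain (L3) for small $\eta$.

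Fix a small $\eta_0$ and a chain of paths, of total length $\ell$, from $f^{\eta_0}$ to a standard landscape $\bar f$. We construct a flow from the target to the prior, to be reversed at the end.

\emph{Exact correction.} In Steps 2--4 below we have densities $\rho_t$ of the form $\rho[f,\eps]$, not necessarily normalized, and fields $u_t$ such that
\[
\partial_t\rho_t+\dv(\rho_tu_t)=\rho_tr_t,\qquad r_t\text{ negligible}.
\]
Lemma~\ref{lem:rem} gives $\rho_tr_t=\dv j_t+\sum_ib_i(t)\chi_i$ uniformly in $t$. For the functions $f^\eta$ with $\eta\le\eta_0$ we apply it with $f_*=\Phi\circ g$. This is allowed for small $\eta_0$, because the decay rate of the remainders in Steps 1 and 2 does not depend on $\eta_0$. Along a path we split time into finitely many intervals and take for $f_*$ one member of the path on each.

If $\dot\tau_i=-b_i$, then
\[
\tilde\rho_t=\rho_t+\sum_i\tau_i(t)\chi_i,\qquad v_t=\frac{\rho_tu_t-j_t}{\tilde\rho_t}
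\]
solve the continuity equation exactly. The numbers $\tau_i$ are carried from each step to the next. They remain negligible, with a decay rate independent of $r_0$. On $\supp\chi_i$ we have $\rho_t\ge ce^{-r_0^2/2\eps}$. We choose $r_0$ small after the chain has been fixed. Then $\tilde\rho_t/\rho_t-1$ is negligible. As $u_t$ will be bounded in $C^1$ near $K$, it follows that $\tilde\rho_t>0$ and that $v_t-u_t$ is negligible. So it suffices to add up the costs of the fields $u_t$.

\emph{Step 1: the initial density.} By \eqref{eq:cell}, $p^\sigma=(1+r)\rho[g^\eps,\eps]$ with $r$ negligible. Put $\rho=\rho[f^\eps,\eps]$ and $\tilde p=(1+r)\rho+\tau\chi_1$, where $\tau$ makes the total mass $1$. If $\alpha=\infty$, then $\tilde p=p^\sigma$. Otherwise $(1+r)\rho=p^\sigma$ on $\{g^\eps\le u_0\}$, and both have mass $O(\eps^{-d/2}e^{-u_0/\eps})$ off this set. So $\tau$ is negligible and $\TV(\tilde p,p^\sigma)\le e^{-\alpha^2/2\eps}$ for small $\eps$.

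Write $\rho r=\dv j+\sum_ib_i\chi_i$ by Lemma~\ref{lem:rem}. The linear interpolation from $\tilde p$ to $\rho+\tau\chi_1+\sum_ib_i\chi_i$ has flux $j$, and therefore negligible cost.

\emph{Step 2: rounding the ridges.} Follow $\rho[f^\eta,\eps]$ as $\eta$ increases from $\eps$ to $\eta_0$. This requires \eqref{eq:div} with $h=\partial_\eta f^\eta$. Use a fixed finite partition of unity, Lemma~\ref{lem:cube} on the cubes found above, and Lemma~\ref{lem:tail}. We get $\Lip(u)\le C/\eps$. The cost is at most $C\eta_0/\eps$, with $C$ independent of $\eta_0$.

\emph{Step 3: following the chain.} Apply Lemma~\ref{lem:sharp} with $h_t=\partial_tf_t$ to each path. We reach $\rho[\bar f,\eps]$ at cost $(\ell+o(1))/\eps$.

\emph{Step 4: raising the variance.} Follow $\rho_\beta=\rho[\bar f,1/\beta]$ as $\beta$ decreases from $1/\eps$ to a large constant $\beta_0$. Direct calculation gives
\[
\partial_\beta\rho_\beta-\dv\Bigl(\rho_\beta\frac{\nabla\bar f}{2\beta}\Bigr)=-\rho_\beta\Bigl(h^0+\frac{h^1}\beta\Bigr),
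\]
where
\[
h^0=\bar f-\tfrac12|\nabla\bar f|^2,\qquad h^1=\tfrac12\bigl(\Delta\bar f-d+\nabla\log a\cdot\nabla\bar f\bigr).
\]
Both functions vanish near $K$ and near infinity, and $h^0=\bar f$ at critical points. Fix $\lambda>W(\bar f)$. Apply Lemma~\ref{lem:sharp} to $h^0$ and $h^1$, with $1/\beta$ in place of $\eps$. It gives solutions $u^0,u^1$ with Lipschitz constants at most $\lambda\beta$ and $C\beta$. The required field is
\[
u=-\frac{\nabla\bar f}{2\beta}+\frac{u^0}\beta+\frac{u^1}{\beta^2},\qquad\Lip(u)\le\lambda+\frac C\beta .
\]
In this step, negligible means $O(e^{-c\beta})$. The $\tau_i$ satisfy this bound, since $e^{-c/\eps}+\int_\beta^{1/\eps}e^{-cb}\,\dd b=O(e^{-c\beta})$. So the exact correction works down to some $\beta_0$ independent of $\eps$. The cost is at most $\lambda/\eps+O(\log(1/\eps))$.

\emph{Step 5: reaching the prior.} The probability density $\tilde\rho_{\beta_0}$ equals that of $\mathcal N(0,I/\beta_0)$ outside a fixed cube. On bounded sets it is bounded below and bounded in $C^1$, uniformly in $\eps$. By (D), linear interpolation to this Gaussian costs $O(1)$. So does the final dilation to $p_0$.

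Altogether $\limsup\eps\cL_\sigma(\alpha)\le C\eta_0+\ell+W(\bar f)$. Take the infimum over chains and let $\eta_0\to0$.
\end{proof}

\subsection{Closing the Holes}

It remains to bound $\Omega$, which is a problem in Morse theory. For $f\ge0$ put
\[
P_k(f)=\sup\bigl\{u'-u:\ 0<u\le u',\ \ \tilde H_k(\{f<u\})\to\tilde H_k(\{f<u'\})\text{ is nonzero}\bigr\}.
\]
Interleaving the sublevel sets gives the usual stability estimate \cite{ceh}:
\begin{equation}\label{eq:stab}
|P_k(f)-P_k(f')|\le2\|f-f'\|_\infty .
\end{equation}

Call a landscape \emph{generic} if it is standard and Morse, and its critical points outside $K$ have distinct values. A critical point $s$ of index $d-1$ is a \emph{pass} if two components of $\{f\ge u\}$ merge as $u$ decreases through $f(s)$. Let $W'(f)$ be the maximum of $f(q)/\ind(q)$ over the critical points $q\notin K$ that are neither passes nor local maxima.

We use two classical results on a Morse function $f$ with a gradient-like vector field. They apply here because all changes take place in a large ball, which can be capped off to a sphere.

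\textbf{Rearrangement} \cite[Theorem 4.1]{milnor}. Suppose that a compact band between regular levels contains exactly two critical points, not joined by a trajectory. Then they can be given arbitrary new values inside the band. The new function has the same critical points and gradient-like field. It agrees with $f$ near the boundary of the band, and differs from $f$ by a constant near each critical point.

\textbf{Cancellation} (Morse's theorem, in the form of \cite{laudenbach}). Suppose that the descending manifold of $m$ meets the ascending manifold of $s$ transversely in a single trajectory. Suppose that, for some $\kappa'>0$, every other trajectory descending from $m$ crosses the level $f(s)-\kappa'$. Let $O$ be an open neighborhood of the closure of the part of the descending manifold above that level, containing no other critical point. Then there is a smooth family $F_t$ with $F_0=f$ and $F_t=f$ outside $O$. In $O$, it has two nondegenerate critical points for $t<\frac12$, one cubic singularity for $t=\frac12$, and no critical point for $t>\frac12$.

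\begin{proposition}[Simultaneous Cancellation]\label{prop:morse}
Every generic landscape on $\R^d$ satisfies
\[
\Omega(f)\le\max\Bigl\{W'(f),\ \frac{P_{d-1}(f)}{2d-1}\Bigr\}.
\]
\end{proposition}

\begin{proof}
For a local maximum $m$, let $\operatorname{esc}(m)$ be the supremum of the levels $u$ at which $m$ lies in the unbounded component of $\{f\ge u\}$. Put $D(f)=\max_m(f(m)-\operatorname{esc}(m))$. For a regular level $u$ strictly between $\operatorname{esc}(m)$ and $f(m)$, the boundary of the component of $m$ is a cycle at level $u$ that winds once around $m$. It does not bound in $\{f<f(m)\}$. Hence $D(f)\le P_{d-1}(f)$. We prove
\[
\Omega(f)\le\max\{W'(f),\,D(f)/(2d-1)\}
\]
by induction on the number of local maxima. If there are none, there are no passes, and $\Omega(f)\le W(f)=W'(f)$. Otherwise fix a number $\Lambda$ larger than the right side.

\emph{The tree of passes.} Choose a gradient-like field whose ascending and descending manifolds are transverse. The index then strictly increases along every ascending trajectory between critical points. Form a graph whose vertices are the local maxima and $\infty$. Each critical point $s$ of index $d-1$ is an edge of weight $f(s)$, joining the ends of its two ascending trajectories.

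By the handle decomposition for $-f$, the components of a regular superlevel set correspond to those of the part of the graph above that level. For small $u>0$ the set $\{f\ge u\}$ is connected, so the graph is connected. By Kruskal's rule, the passes are exactly the edges of its maximum spanning tree. Moreover, $\operatorname{esc}(m)$ is the least weight on the tree path from $m$ to $\infty$.

\emph{Moving critical values.} Call an assignment $y$ of positive values to the critical points outside $K$ \emph{compatible} if it strictly increases along ascending trajectories. Compatible assignments form an open convex set. So $f$ can be joined to any compatible $y$ with distinct entries through assignments in which only one pair of values crosses at a time. A crossing pair is never joined by a trajectory.

Apply Rearrangement at each crossing, and reparametrize the values between crossings. This gives a generic landscape $f'$ with critical values $y$ and the same gradient-like field. It differs from $f$ by a constant near each critical point. The segment from $f$ to $f'$ has no new critical points, so it is a path of length $\max_q|y(q)-f(q)|/\ind(q)$.

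For $0\le t\le\Lambda$ consider the assignment
\[
y_t(q)=\begin{cases}
f(q)+(d-1)t&\text{if $q$ is a pass},\\
f(q)-t\min\{d,\,f(q)/\Lambda\}&\text{if $q$ is a local maximum},\\
(1-t/\Lambda)f(q)&\text{otherwise}.
\end{cases}
\]
Each value moves with speed at most $\ind(q)$, since $\Lambda>W'(f)$. Also $y_t(q)\ge(1-t/\Lambda)f(q)$ for every $q$. So for $t<\Lambda$, compatibility can fail only between a pass and an adjacent maximum. If $s$ lies on the tree path from $m$ to $\infty$, then
\begin{equation}\label{eq:gap}
y_t(m)-y_t(s)<(2d-1)(\Lambda-t).
\end{equation}
Indeed, if $f(m)\ge d\Lambda$, the left side is at most $D(f)-(2d-1)t$. Otherwise $y_t(m)\le d(\Lambda-t)$ and $y_t(s)>0$.

By \eqref{eq:gap} at $t=\Lambda$, there is a first time $t_*\in(0,\Lambda)$ at which some pass $s_*$ and an adjacent maximum $m_*$ have a common value $u$. Perturb $y_{t_*}$ as follows, for small $\kappa>0$. Give $m_*$ the value $u+\kappa$ and $s_*$ the value $u-\kappa$. Raise the other maxima, and lower all remaining values, by generic amounts in $(4\kappa,5\kappa)$. The result is compatible and has distinct entries, and only $s_*$ and $m_*$ have values in $I=[u-3\kappa,u+3\kappa]$. We reach a landscape $f'$ with these values by a path of length at most $t_*+5\kappa$.

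For small $\kappa$, all tree edges have risen and all other edges have fallen. So the maximum spanning tree, and hence the set of passes, is unchanged. By the definition of $y_t$ and \eqref{eq:gap},
\begin{equation}\label{eq:after}
\max\{W'(f'),\,D(f')/(2d-1)\}\le\Lambda-t_*+O(\kappa).
\end{equation}

\emph{Cancelling a pair.} A tree edge is not a loop, so exactly one trajectory joins $s_*$ to $m_*$. Cancellation applies to $f'$ with $O=\{|f'-u|<2\kappa\}$ and $\kappa'=\kappa/2$, and gives a family $F_t$. Its nondegenerate critical points in $O$ have indices $d$ and $d-1$. At the cubic point the Hessian has corank one and is a limit of negative definite matrices, so its index is $d-1\ge1$.

We make this family cheap by flattening it. Let $\phi$ be an increasing diffeomorphism of $\R$ that is the identity outside $I$, with $\phi(u+z)=u+\lambda z$ for $|z|\le2\kappa$. The segment from $f'$ to $\phi\circ f'$ is a path of length at most $6\kappa$. Next, the family $\phi\circ f'+\lambda(F_t-f')$ equals $u+\lambda(F_t-u)$ on $O$ and is constant in $t$ elsewhere. For small $\lambda>0$ it is a path of length at most $\kappa$, and its values on $O$ stay in $I$.

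Its endpoint $f''$ is generic and has one local maximum fewer. At levels outside $I$, it has the same superlevel sets as $f'$. Hence $W'(f'')=W'(f')$. Since $\|f''-f'\|_\infty\le6\kappa$, we also have $D(f'')\le D(f')+6\kappa$. Induction and \eqref{eq:after} give
\[
\Omega(f)\le t_*+12\kappa+\Omega(f'')\le\Lambda+O(\kappa).
\]
Let $\kappa\to0$, and then decrease $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Only the upper bounds remain. We begin with two reductions.

First, translations cost nothing, so we may suppose that $K$ lies in a linear subspace $V$, of dimension $2$ in (ii) and $k+1$ in (iii). Orthogonal projection is a deformation retraction of each $K_r$ onto $K_r\cap V$, so the numbers $\Pi_j$ can be computed in $V$. A field on $V$ extends to $\R^d$ by scaling $V^\perp$ by $\sigma$. This adds at most $\log(1/\sigma)$ to the cost and preserves the total variation error. So we may take $V=\R^d$.

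Second, any landscape $f$ can be made generic by a chain of arbitrarily small length, with arbitrarily small change in the $P_j$. Let $\psi$ be a cutoff equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, and put
\[
f_t=f+t\,\psi(|x|/R)\bigl(|x|^2/2-f\bigr).
\]
Then $\nabla f_t-x$ is bounded independently of $R\ge1$. For large $R$ no critical points are created, so this path has length zero. The sublevel sets are unchanged up to a level above all critical values, and are contractible from that level on. So the $P_j$ are unchanged. Now make a $C^2$-small perturbation, compactly supported away from $K$, to obtain a Morse function with distinct critical values outside $K$. Condition (L3) is open, the new critical points lie near old ones, and \eqref{eq:stab} controls the $P_j$.

\emph{Part (ii).} Let $f$ be generic on $\R^2$, and let $s$ be a saddle that is not a pass. When the level crosses $f(s)$, the number of components of the superlevel set is unchanged. Hence so is the first Betti number of the sublevel set. Its Euler characteristic drops by one, so two of its components merge. Each contains a point of $K$, and therefore $f(s)\le P_0(f)$. By Proposition~\ref{prop:morse} and the second reduction, every planar landscape satisfies
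\begin{equation}\label{eq:planar}
\Omega(f)\le\max\{P_0(f),\,P_1(f)/3\}.
\end{equation}

If $\alpha=\infty$, then $P_j(\Phi\circ g)=\frac12\Pi_j(\infty)$. If $\alpha<\infty$, fix $\kappa>0$, put $u_0=\alpha^2/2+\kappa$, and choose $\Phi$ with $\Phi(u_0+(\diam K)^2)\le u_0+\kappa$. For $r>\diam K$, the set $K_r$ is star-shaped. For $r\le\diam K$,
\[
0\le\Phi(r^2/2)-\tfrac12\min(r,\alpha)^2\le2\kappa .
\]
It follows that $P_j(\Phi\circ g)\le\frac12\Pi_j(\alpha)+2\kappa$. Proposition~\ref{prop:real}, \eqref{eq:planar} and \eqref{eq:stab} now give $\limsup2\sigma^2\cL_\sigma(\alpha)\le\Theta(\alpha)+4\kappa$. Let $\kappa\to0$.

\emph{Part (iii).} Here $d=k+1$ and $f^\eta=g^\eta$, and we center the sphere at $0$. The sphere lies in $K_r$ for $r>\delta$, and $0\notin K_1$. Hence $\Pi_k(\infty)\ge1-\delta^2\ge(2k+1)\delta^2$.

For small $\eta$, a critical point $x\notin K$ of $g^\eta$ lies outside $\supp\zeta$ by \eqref{eq:cell}. By \eqref{eq:G} it satisfies $x=\E_\theta\mu$, where now $\theta_i\propto w_ie^{\mu_i\cdot x/\eta}$. Fix a large $M$ and distinguish two cases.

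Suppose $|x|>M\eta$. Put $\hat x=x/|x|$ and $l=\max_i\hat x\cdot\mu_i\ge1-\delta^2/2$. Then $l-|x|=\E_\theta(l-\hat x\cdot\mu)$ lies in $[0,C/M]$. Hence
\[
\dist(x,K)^2=1-l^2+(l-|x|)^2\le\delta^2-\delta^4/4+C^2/M^2 .
\]
So $g^\eta(x)<\delta^2/2$ when $M$ is large and $\eta$ is small.

Suppose $|x|\le M\eta$. Then all $\theta_i$ are bounded below independently of $\eta$. The origin is interior to the convex hull of $K$, so $\Cov_\theta\mu\ge cI$. By \eqref{eq:G}, $x$ is a nondegenerate maximum for small $\eta$.

Both alternatives survive the second reduction, so the resulting generic landscapes have $W'\le\delta^2/2$. Propositions~\ref{prop:real} and~\ref{prop:morse}, with \eqref{eq:stab}, give
\[
\limsup_{\sigma\to0}2\sigma^2\cL_\sigma(\infty)\le\max\Bigl\{\delta^2,\frac{\Pi_k(\infty)}{2k+1}\Bigr\}=\frac{\Pi_k(\infty)}{2k+1}.\qedhere
\]
\end{proof}

\subsection{Implications for Neural Network Approximation}

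Continuity of a network is no obstacle to approximation, but a bound on its Lipschitz constant is. For a fixed target with a hole, Theorem~\ref{thm:lower} gives the following replacement for Corollary~1 of \cite{sha}.

\begin{corollary}[Error at a Given Cost]\label{cor:nn}
Let $O_1\subset B\subset O_2$ and $k$ be as in Theorem~\ref{thm:lower}. Let $p$ be a probability density supported in $B$ and bounded below by a positive constant on $O_1$. There is $c>0$ such that every field $v$ satisfies
\[
\TV(T^v_\#p_0,\,p)\ge\frac{c\,e^{-(2k+1)\cL(v)}}{\sqrt{1+\cL(v)}} .
\]
\end{corollary}

\begin{proof}
Let $c\le\frac12$. If the inequality fails, Theorem~\ref{thm:lower} applies with $\vartheta$ equal to its right side. It gives $\underline p\le Cc\sqrt{\log(1/c)+2k+2}$, which is false for small $c$.
\end{proof}

For example, the uniform distribution on a tube around a circle gives the exponent $3\cL(v)$ in every ambient dimension.

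\section{Validation on Explicit Mixtures}

We compare Theorem~\ref{thm:main} with standard flow matching by exact calculation. The weights are equal and $\alpha=\infty$. The table shows costs in units of $1/2\sigma^2$ as $\sigma\to0$.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
Means & Least cost over all fields & Flow matching\\
\hline
Two points $\pm\mu$ & $|\mu|^2$ & $|\mu|^2$\\
Regular $N$-gon on the unit circle & $\max\{\sin^2\frac\pi N,\ \frac13\cos^2\frac\pi N\}$ & $\ge\frac12$\\
$N$ points on a unit quarter circle & $\sin^2\frac{\pi}{4(N-1)}$ & $\ge\frac12$\\
\hline
\end{tabular}
\end{center}

\textbf{Two modes:} The two balls merge at radius $|\mu|$ and enclose no hole. By Proposition~\ref{prop:fm}, flow matching is optimal to leading order in the setting of \cite{sha}.

\textbf{A ring:} Let $N\ge3$. The set $K_r$ consists of disjoint discs for $r\le\sin(\pi/N)$, is an annulus for $\sin(\pi/N)<r\le1$, and is star-shaped for $r>1$. For $N\ge7$ the hole is more expensive than the gaps, and the least cost tends to $\frac13$ as $N\to\infty$. The last column follows from \eqref{eq:fmlower} with $x_0=0$.

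\textbf{An arc:} The points are equally spaced and include both ends. A hole of $K_r$ would contain a local maximum of $\dist(\cdot,K)$. Such a point is interior to the convex hull of its nearest means, so it is equidistant from three of them. It would thus be the center of the circle, which is outside the hull. Hence $\Pi_1=0$, and only the gaps between neighbors count. For the last column, take $x_0$ on the axis of symmetry beyond the center, so that its nearest means are the two ends. Flow matching exceeds the optimum here by a factor of order at least $N^2$.

\section{Discussion and Alternative Approaches}

\subsection{Potential Solutions}

\textbf{Other losses and couplings:} These can reduce the cost greatly, as the arc shows is possible in principle. None of them can go below $\Theta$. This includes optimal transport couplings \cite{tong}.

\textbf{Lower accuracy:} Accepting an error $e^{-\alpha^2/2\sigma^2}$ cuts every bar off at radius $\alpha$. For planar mixtures, Theorem~\ref{thm:main}(ii) shows that this is the whole saving.

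\textbf{Extra dimensions:} Embedding the means in a larger space, with the same isotropic noise, leaves $\Theta$ unchanged. For planar mixtures it therefore saves nothing to leading order.

\subsection{Related Work}

The question comes from Sha \cite{sha}, and the qualitative obstruction is due to Cornish et al.~\cite{cornish}. The closest quantitative work is that of Salmona et al.~\cite{salmona}. They prove the two-mode bound quoted in the introduction, and a total variation bound of order $1/\Lip(T)$ for disconnected supports. Their results do not require invertibility, and the degree-zero case of our lower bound is essentially theirs. Verine et al.~\cite{verine} bound the error of bi-Lipschitz flows by comparing masses and volumes of sets. To our knowledge, the bounds in degrees $k\ge1$ and the matching constructions are new.

Upper bounds have mostly concerned particular flows. Mikulincer and Shenfeld \cite{ms} and Dai et al.~\cite{dai} transport a Gaussian to $p^\sigma$ with a Lipschitz exponent of order $(\diam K)^2/\sigma^2$. St\'ephanovitch \cite{steph} proves Lipschitz estimates for flow matching and diffusion fields. Iske and Sch\"onlieb \cite{iske} use the probability flow to study the expressivity of bi-Lipschitz maps. Tsimpos et al.~\cite{tsimpos} and Chen, Vanden-Eijnden and Xu \cite{cvx} optimize Lipschitz criteria over schedules, whereas we optimize over all fields. For unblurred finite data, Biccari et al.~\cite{biccari} describe the discontinuous nearest-point field that arises from the rescaled flow matching field as $t\to1$.

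Several ideas in the proofs come from elsewhere. The Gaussian rotation in Theorem~\ref{thm:lower} is the Maurey--Pisier argument \cite{pisier}, applied here to forms. Counting powers of the distortion by the degree of a form goes back at least to Dodziuk \cite{dodziuk}. Le Peutrec, Nier and Viterbo \cite{lnv} showed that bar lengths govern the exponentially small eigenvalues of the Witten Laplacian, a spectral counterpart of our lower bound. Building a flow from a path of densities is Moser's method \cite{moser}. Removing critical points according to persistence is due to Edelsbrunner, Letscher and Zomorodian \cite{elz}, and Bauer, Lange and Wardetzky \cite{blw} did so optimally in the supremum norm on surfaces. Proposition~\ref{prop:morse} is a variant in which each critical value has a speed limit equal to its index.

\section{Conclusion}

Topological mismatch does not make the flow matching field of a Gaussian mixture discontinuous. It makes every generating field steep. A homology class of degree $k$ costs at least its lifetime in squared radius divided by $2(2k+1)\sigma^2$, to leading order. This constant is sharp in every degree, and for planar mixtures the most expensive class determines the least cost.

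\subsection{Future Directions}

\textbf{Higher Dimensions:} We have proved equality only in cases (ii) and (iii) of Theorem~\ref{thm:main}. For general means in dimension three or more, real homology does not guarantee that critical points can be cancelled. We do not know whether $\Theta$ is always the answer there.

\textbf{Training:} Our fields are built by hand, and the error terms are not uniform in $\nu$. It would be useful to find a regression objective whose minimizer attains $\Theta$.

\end{document}
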